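\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sos}{\preceq_{\mathrm{sos}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Sample-Optimal Private Regression\\ in Polynomial Time}
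\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit private linear regression with Gaussian covariates of unknown covariance. Anderson, Bakshi, Majid and Tiegel gave sample-optimal, outlier-robust, polynomial-time algorithms for this problem under pure and approximate differential privacy. We give a short proof of their theorem. It uses neither pseudo-expectations nor a general reduction from robustness to privacy.

The proof has two parts. First, one inequality on sample weights defines a convex set of plausible covariance matrices. The set is stable by Cauchy--Schwarz and accurate by a one-dimensional calculation. Second, we halve the error of a current estimate by privately sampling a regressor that compares well with it under every plausible covariance. One algorithm serves both notions of privacy. The proof also improves the term $\log^2(1/\beta)/\alpha^2$ in the sample complexity to the optimal $\log(1/\beta)/\alpha^2$.
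\end{abstract}

\section{Introduction}

Linear models are often fitted to data that are both confidential and partly unreliable. One then wants an estimator that is differentially private, tolerates outliers, and is efficient in both samples and time. The main obstacle is that prediction error is measured in a norm given by the unknown covariance of the covariates. That covariance has about $d^2$ parameters, so learning it privately costs much more than the $d$ regression coefficients should.

Anderson, Bakshi, Majid and Tiegel~\cite{ABMT25} overcame this obstacle. They build a robust regression estimator in the sum-of-squares hierarchy, represent the inverse covariance inside the proof system, and apply the robustness-to-privacy reductions of Hopkins, Kamath, Majid and Narayanan~\cite{HKMN23}. Approximate privacy takes a further analysis on worst-case data. The argument is long, and we know of no other. This suggests the following question.

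\begin{quote}
\centering
\emph{Does sample-optimal private regression have a short and direct proof?}
\end{quote}

\subsection{Our Results}

We give such a proof. We first recall the setting. Two datasets of size $n$ are \emph{neighbors} if they differ in at most one sample. In particular, a dataset is its own neighbor.

\begin{definition}[Differential Privacy]
An algorithm $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr[\mathcal M(Z)\in E]\le e^{\eps}\Pr[\mathcal M(Z')\in E]+\delta$ for all neighbors $Z,Z'$ and all events $E$. When $\delta=0$ we call it $\eps$-DP, or pure.
\end{definition}

\begin{definition}[Strong Contamination]
For $0<\eta<1/2$, an \emph{$\eta$-corruption} of $n$ samples is the result of inspecting them and replacing at most $\eta n$ of them arbitrarily.
\end{definition}

\begin{problem}[Robust Regression]\label{prob}
Let $\Sigma\succeq0$ and $\theta^*\in\R^d$ be unknown. A clean sample is $z=(x,y)$, where $x\sim\cN(0,\Sigma)$ and $y-\ip{\theta^*,x}$ is an independent centered Gaussian of variance at most $1$. Given an $\eta$-corruption $Z=(z_1,\dots,z_n)$ of $n$ independent clean samples, find $\theta$ with small
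\[
\err(\theta):=\|\Sigma^{1/2}(\theta-\theta^*)\|.
\]
\end{problem}

The excess prediction error $\E(y-\ip{\theta,x})^2-\E(y-\ip{\theta^*,x})^2$ equals $\err(\theta)^2$.

\begin{theorem}[Private Regression (informal, see Theorem~\ref{thm:main})]\label{thm:informal}
Suppose that $\|\theta^*\|\le R$, $\Sigma\preceq LI$ and $\alpha\ge\Omega(\eta\log(1/\eta))$. There is an $\eps$-DP algorithm, running in time $\poly(n,\log R,\log L)$, that achieves $\err(\hat\theta)\le\alpha$ with probability $1-\beta$ once
\[
n\ge\tilde\Omega\left(\frac{d^2+\log(1/\beta)}{\alpha^2}+\frac{d+\log(1/\beta)}{\alpha\eps}+\frac{d\log(1+R\sqrt L)}{\eps}\right).
\]
Under $(\eps,\delta)$-DP the last term becomes $\log(1/\delta)/\eps$, and no bound on $\Sigma$ is needed. Here $\tilde\Omega$ hides only powers of $\log(1/\alpha)$.
\end{theorem}

\begin{remark}[On the Statement]
This is the main theorem of~\cite{ABMT25} (Theorem~1.4 there, with formal versions in Section~5 and Appendix~E), with two improvements. Their bound has $\log^2(1/\beta)/\alpha^2$ in place of $\log(1/\beta)/\alpha^2$; they expected the latter and noted that it is necessary. Also, the noise variance here may be any unknown number in $[0,1]$. We do not revisit their lower bounds or their application to mean estimation.
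\end{remark}

Table~\ref{tab} compares the two proofs. Ours imports three concentration inequalities, the ellipsoid method, and the classical algorithms for sampling from a convex body and estimating its volume. It uses no result of~\cite{ABMT25} or~\cite{HKMN23}. Sums of squares enter only as a checkable condition for one quartic form to be nonnegative.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{2.5cm}|p{6.1cm}|p{6.1cm}|}
\hline
Step & \cite{ABMT25} & This paper\\ \hline\hline
Program & Pseudo-expectations over indicators, samples, regressor, covariance and inverse & One semidefinite program in sample weights and a matrix\\ \hline
Robustness & Sum-of-squares identifiability proofs for the covariance, its inverse and the regressor & One scalar calculation (Lemma~\ref{lem:acc})\\ \hline
Mechanism & Two reductions cited from~\cite{HKMN23}; one round & Proved in Lemma~\ref{lem:mech}; $O(\log(1/\alpha))$ rounds\\ \hline
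Second notion of privacy & Worst-case identifiability for products of pseudo-expectations & Post-processing\\ \hline
\end{tabular}
\caption{The two proofs.}\label{tab}
\end{table}

\section{Technical Overview}

A clean sample is a centered Gaussian vector in $\R^{d+1}$. Call its covariance $\Gamma$. For a matrix $S\succeq0$, define the loss
\[
f_S(\theta)=\bar\theta^\top S\bar\theta,\qquad\text{where }\bar\theta=(-\theta,1).
\]
It is convex in $\theta$ and linear in $S$. Moreover, $f_\Gamma(\theta)=f_\Gamma(\theta^*)+\err(\theta)^2$ and $0\le f_\Gamma(\theta^*)\le1$.

\subsection{A Stable Convex Set of Covariances}

We want convex sets $\cS_t(Z)$ whose members approximate $\Gamma$ to relative error $\tilde O(t/n)$, and which satisfy $\cS_t(Z)\subseteq\cS_{t+1}(Z')$ for neighbors. No member will ever be released.

\paragraph{Convexity.} Write $a_i=\ip{z_i,v}^2$. A Gaussian has kurtosis $3$, so clean data satisfy $\sum a_i^2\approx(\sum a_i)^2/(n/3)$ for all $v$. The usual way to impose this on a reweighted sample puts a weight $w_i$ in both sums, and this is not a convex constraint. We instead scale $a_i$ to $\sqrt{w_i}\,a_i$ and ask, for some $m$ just below $n/3$, that
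\[
\sum_i w_ia_i^2\le\frac1m\Big(\sum_i\sqrt{w_i}\,a_i\Big)^2 .
\]
The left side is linear in $w$. The right side is concave, because each $\sqrt{w_iw_j}$ is.

\paragraph{Stability.} By Cauchy--Schwarz, $(s+b)^2/m\le s^2/(m-1)+b^2$. So deleting a sample, however large, preserves the inequality if we lower $m$ by one. One more term, which accounts for the deleted samples, lets the covariance estimate stay unchanged.

\subsection{An Exponential Mechanism That Compares Losses}

\paragraph{Avoiding inverses.} The set of $\theta$ that nearly minimize $f_S$ for \emph{some} $S\in\cS_t$ need not be convex. We instead fix a public estimate $\phi$ and ask that $f_S(\theta)-f_S(\phi)$ be small for \emph{every} $S\in\cS_t$. This set is convex, and testing membership is linear optimization over $\cS_t$. The difference of losses is $(\bar\theta-\bar\phi)^\top S(\bar\theta+\bar\phi)$. If $\theta$ and $\phi$ have error $O(\rho)$ and $S$ has relative error $\gamma$, the difference is correct up to $O(\gamma\rho)$. So we can halve the error as long as $\rho\gg\gamma$.

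\paragraph{Avoiding worst-case volume bounds.} We sample from a nested family of such sets, with weights that grow exponentially in $t$. Each set lies inside the preceding set of a neighboring dataset, so only the outermost one threatens privacy. We choose at random where the family starts, and abort if the sampled level is too near the start. This gives approximate privacy on every input. Pure privacy then follows by mixing in a uniform point.

\section{Related Work}

\paragraph{Private Linear Regression.}
Exponential-time estimators appear in~\cite{LKO22,AUZ23}. The efficient estimator of~\cite{BHH24} has sample complexity linear in $d$, but it gives only approximate privacy and does not tolerate a constant fraction of outliers. The closest work is~\cite{ABMT25}, whose theorem we reprove. Among later papers, \cite{CDMM26} treats isotropic covariates using sum-of-squares and the reduction of~\cite{HKMN23}, \cite{ABCS26} studies robust regression with subquadratic samples and the consequences for privacy, and \cite{CSS26} treats sparse and low-rank problems by sampling sketches of convex relaxations.

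\paragraph{Origins of the Techniques.}
Certifiable moment constraints come from~\cite{KSS18}. The version with constant close to $3$ is used in~\cite{KMZ22,HKMN23,ABMT25}. The cancellation of Gaussian fourth moments in Lemma~\ref{lem:acc} also drives those analyses, and it goes back to~\cite{DKK19}. For nonconvex programs in sample weights, see~\cite{ZJS20}.

Indexing sets by the number of altered samples is the idea behind~\cite{HKMN23,AUZ23}, and \cite{BHS23} obtains stability by relaxing an outlier condition level by level. Our sampler is a variant of the exponential mechanism~\cite{MT07} in the restricted form of~\cite{BGS21}, with a random cutoff in place of their safety test. Choosing a level from estimated volumes appears in~\cite{KSS20}, and descent by repeated exponential mechanisms appears in~\cite{HKM22}. The passage from approximate to pure privacy is folklore; see~\cite{BV17,LWMW25}.

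What we believe is new is the constraint~\eqref{eq:system}, together with its use through loss comparisons and a random cutoff.

\section{Preliminaries}

\subsection{Notation}

The unit ball of $\R^d$ is $B$, and $\E_i$ is the average over $i\in[n]$. Logarithms are natural, and constants in $O(\cdot)$ are absolute. The supremum of the empty set is $-\infty$. Samples are real vectors that can be read to any precision. We do not assume that convex programs can be solved exactly.

\subsection{Concentration Bounds}

\begin{fact}[Halfspaces {\cite[Section 8.3]{Ver18}}]\label{fact:vc}
For $n$ i.i.d.\ points in $\R^m$, with probability at least $0.9$, the number of points in every open halfspace is within $O(\sqrt{mn})$ of its expectation.
\end{fact}

\begin{fact}[Second Moments {\cite[Theorem 1]{ALPT11}}]\label{fact:alpt}
Let $Y_1,\dots,Y_n$ be i.i.d.\ in $\R^m$, with $m\le n$. Suppose that $\ip{Y_1,y}$ has subexponential norm $O(1)$ for every unit vector $y$, and that $\max_i\|Y_i\|=O((mn)^{1/4})$ with probability at least $1-e^{-\sqrt m}$. Then $\|\E_iY_iY_i^\top-\E Y_1Y_1^\top\|_{\mathrm{op}}=O(\sqrt{m/n})$ with probability at least $1-2e^{-\Omega(\sqrt m)}$.
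\end{fact}

\begin{fact}[Blowing-Up {\cite{McD89}}]\label{fact:blow}
Suppose a tuple of $n$ independent samples lies in a set $\mathcal G$ with probability at least $1/2$. Then with probability at least $1-\beta$ it is within Hamming distance $\sqrt{n\log(2/\beta)}$ of $\mathcal G$.
\end{fact}

\subsection{Sum-of-Squares Background}

For quartic forms $F,G$ in a vector $v$, write $F\sos G$ if $G-F$ is a sum of squares of quadratic forms. This implies $F(v)\le G(v)$ for all $v$. A product of two nonnegative quadratic forms is a sum of squares, since each factor is. For quadratic forms $a,b$ and numbers $m,m'>0$,
\begin{equation}\label{eq:cs}
\frac{(a+b)^2}{m+m'}\sos\frac{a^2}{m}+\frac{b^2}{m'},
\end{equation}
since the difference is $(m'a-mb)^2/(mm'(m+m'))$.

\subsection{Algorithms for Convex Bodies}

Call a convex body $K\subseteq\R^m$ \emph{$\Lambda$-presented} if it lies within distance $\Lambda$ of the origin, we know a ball of radius $1/\Lambda$ inside it, and we have a weak membership oracle for it. Such an oracle takes a tolerance $\nu$, runs in time polynomial in $\log(1/\nu)$, and may err only within distance $\nu$ of the boundary.

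\begin{fact}\label{fact:convex}
Let $K$ be $\Lambda$-presented.
\begin{enumerate}
\item \textup{\cite[Section 4.3]{GLS88}} A convex $\Lambda$-Lipschitz function, given by an approximate evaluation oracle, can be minimized over $K$ to within $\nu$ in oracle time $\poly(m,\log\Lambda,\log(1/\nu))$.
\item \textup{\cite{DFK91,KLS97}} In oracle time $\poly(m,\log\Lambda,1/\eps,\log(1/\zeta))$, one can estimate $\vol K$ within a factor $e^{\pm\eps}$ with probability $1-\zeta$, and sample within total variation distance $\zeta$ of the uniform distribution on $K$.
\end{enumerate}
\end{fact}

\section{Private and Robust Regression}

\begin{theorem}[Full Version of Theorem~\ref{thm:informal}]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\alpha,\beta,\eps,\delta\in(0,1)$ and $R,L>0$, and put
\[
\ell=\log(e/\alpha),\qquad n_0=C\ell^3\left(\frac{d^2+\log(1/\beta)}{\alpha^2}+\frac{d+\log(1/\beta)}{\alpha\eps}\right).
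\]
Consider Problem~\ref{prob} with $\|\theta^*\|\le R$ and $C\eta\log(1/\eta)\le\alpha$. Then $\err(\hat\theta)\le\alpha$ can be achieved with probability at least $1-\beta$
\begin{enumerate}
\item[(a)] by an $(\eps,\delta)$-DP algorithm, if $n\ge n_0+C\ell\log(1+\eps/\delta)/\eps$;
\item[(b)] by an $\eps$-DP algorithm, if $\Sigma\preceq LI$ and $n\ge n_0+C\ell d\log(1+R\sqrt L)/\eps$.
\end{enumerate}
Given the bound $\Sigma\preceq LI$, both algorithms run in time $\poly(n,|\log R|,|\log L|)$. Without it, the first runs in time $\poly(n,|\log R|,\log M)$, where $M=2+\max_i\|z_i\|$ is the magnitude of the input.
\end{theorem}

Multiplying the covariates by $R$ replaces $\theta^*$ by $\theta^*/R$ and $L$ by $R^2L$, and it preserves prediction error. So from now on $R=1$, that is, $\theta^*\in B$. By adjusting $C$ we may also assume that $\alpha\le1/2$.

\paragraph{The constraint system.}
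Regard $a_i=\ip{z_i,v}^2$ as a quadratic form in $v\in\R^{d+1}$. Fix a slack $\lambda\in[0,\alpha^4]$. Its only purpose is to absorb numerical error in Appendix~\ref{app:comp}.

\begin{definition}[Plausible Covariances]
For an integer $1\le t\le n/12$, let $\cS_t(Z)$ be the set of matrices $S\succeq0$ for which some $w\in[0,1]^n$ satisfies $\sum_iw_i\ge n-t$ and
\begin{equation}\label{eq:system}
\sum_iw_ia_i^2+\frac{\big(n\,v^\top Sv-\sum_iw_ia_i\big)^2}{2t}\ \sos\ \frac{\big(\sum_i\sqrt{w_i}\,a_i\big)^2}{n/3-2t}+\lambda\|v\|^4 .
\end{equation}
For $t\le0$, let $\cS_t(Z)=\emptyset$.
\end{definition}

We need three properties of these sets. The first holds for all data, and it is the only one used for privacy.

\begin{lemma}[Stability]\label{lem:stab}
If $Z,Z'$ are neighbors and $t+1\le n/12$, then $\cS_t(Z)\subseteq\cS_{t+1}(Z')$.
\end{lemma}

\paragraph{Feasibility.}
Call $Z$ \emph{$t$-good} if $\cS_t(Z)\ne\emptyset$ for $\lambda=0$ (and hence for every $\lambda$) and
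\begin{equation}\label{eq:good}
\Big|\#\{i:\ip{z_i,v}^2>r\}-n\Pr_{z\sim\cN(0,\Gamma)}[\ip{z,v}^2>r]\Big|\le t\qquad\text{for all $v$ and all $r\ge0$.}
\end{equation}
By Lemma~\ref{lem:stab}, a neighbor of a $t$-good dataset is $(t+1)$-good, as long as $t+1\le n/12$. So corruptions need no separate treatment. Appendix~\ref{app:feas} combines this with the concentration bounds to get the following.

\begin{lemma}[Feasibility]\label{lem:feas}
There is an absolute constant $C_1$ such that, if $\eta n+C_1\sqrt{n(d^2+\log(1/\beta))}\le t\le n/12$, then the input in Problem~\ref{prob} is $t$-good with probability at least $1-\beta$.
\end{lemma}

\paragraph{Accuracy.}
Define the norm $\|v\|_*^2=v^\top\Gamma v+\alpha^2\|v\|^2$.

\begin{lemma}[Accuracy]\label{lem:acc}
Let $Z$ be $t$-good, where $\tau=t/n$ is at most a small absolute constant. Then for all $S\in\cS_t(Z)$ and all $v,v'$,
\[
|v^\top(S-\Gamma)v'|\le\gamma_t\|v\|_*\|v'\|_*,\qquad\text{where }\gamma_t=O(\tau\log(1/\tau)).
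\]
\end{lemma}

\subsection{Proofs of Stability and Accuracy}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Let $Z$ and $Z'$ agree outside index $j$, and let $w$ witness $S\in\cS_t(Z)$. Put
\[
b=\sqrt{w_j}\,a_j,\qquad s=\sum_{i\ne j}\sqrt{w_i}\,a_i,\qquad D=n\,v^\top Sv-\sum_iw_ia_i,\qquad m=n/3-2t.
\]
By~\eqref{eq:cs} and $w_j\le1$,
\[
\frac{(D+w_ja_j)^2}{2t+2}\sos\frac{D^2}{2t}+\frac{b^2}{2}\qquad\text{and}\qquad\frac{(s+b)^2}{m}\sos\frac{s^2}{m-2}+\frac{b^2}{2}.
\]
Add both to~\eqref{eq:system} and cancel. Since $b^2=w_ja_j^2$, what remains is
\[
\sum_{i\ne j}w_ia_i^2+\frac{(D+w_ja_j)^2}{2t+2}\sos\frac{s^2}{m-2}+\lambda\|v\|^4 .
\]
This is~\eqref{eq:system} at level $t+1$ with $w_j$ reset to $0$. It does not involve $z_j$, so it holds for $Z'$. The new weights sum to at least $n-t-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:acc}]
As $S-\Gamma$ is symmetric, it suffices to treat $v'=v$ with $\|v\|_*=1$. Fix such a $v$, so that the $a_i$ are numbers, $\sigma:=v^\top\Gamma v\le1$, and $\lambda\|v\|^4\le1$. Let $w$ witness $S$.

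Let $h=2\log(1/\tau)$, and split $a_i=c_i+b_i$ with $c_i=\min(a_i,h)$. For a clean sample, $a=\ip{z,v}^2$ has $\E a=\sigma$, $\E a^2=3\sigma^2$ and $\Pr[a>r]\le e^{-r/2}$. Truncating $a$ at $h$ therefore changes these two moments by $O(\tau h)$. Integrating~\eqref{eq:good} over $r\in[0,h]$ against $dr$ and $2r\,dr$ gives $\E_ic_i=\sigma\pm O(\tau h)$ and $\E_ic_i^2=3\sigma^2\pm O(\tau h^2)$. Since $0\le c_i\le h$ and $\E_i(1-w_i)\le\tau$, it follows that
\begin{equation}\label{eq:trunc}
\sigma-O(\tau h)\le\E_iw_ic_i\le\E_i\sqrt{w_i}\,c_i\le\sigma+O(\tau h),\qquad\E_iw_ic_i^2\ge3\sigma^2-O(\tau h^2).
\end{equation}

Put $b=\E_i\sqrt{w_i}\,b_i$ and $D=v^\top Sv-\E_iw_ia_i$. By~\eqref{eq:good} with $r=h$, at most $2\tau n$ of the $b_i$ are nonzero. So $\E_iw_ib_i^2\ge b^2/(2\tau)$ by Cauchy--Schwarz. Now divide~\eqref{eq:system} by $n$, and use $a_i^2\ge c_i^2+b_i^2$ and~\eqref{eq:trunc}:
\[
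3\sigma^2-O(\tau h^2)+\frac{b^2+D^2}{2\tau}\le\frac{3\,(\sigma+O(\tau h)+b)^2}{1-6\tau}+\frac1n\le3\sigma^2+O(\tau h+b+b^2).
\]
The terms $3\sigma^2$ cancel, leaving $b^2+D^2\le O(\tau^2h^2+\tau b+\tau b^2)$. For small $\tau$ the right side is at most $O(\tau^2h^2)+b^2/2$. Hence $b$ and $|D|$ are $O(\tau h)$. Finally, $0\le\E_iw_ib_i\le b$, so
\[
v^\top Sv=D+\E_iw_ic_i+\E_iw_ib_i=\sigma\pm O(\tau h).\qedhere
\]
\end{proof}

\subsection{Sampling from a Stable Family}

Fix an integer $T$ and $0<\eps_0\le1$ with $\eps_0T\ge2$. A \emph{stable family} assigns to every dataset closed sets $K_t(Z)\subseteq B$, for integers $t\ge-2T$, such that $K_t(Z)=\emptyset$ for $t>T$ and
\[
K_{t+1}(Z)\subseteq K_t(Z')\qquad\text{for all neighbors $Z,Z'$.}
\]
In particular the sets are nested. Write $V_t=\vol K_t(Z)$.

\begin{mdframed}
\begin{algorithm}[Level Sampler]\label{alg:level}\mbox{}
\begin{enumerate}
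\item Draw $k\in\{0,\dots,T\}$ with probability $\pi(k)\propto e^{-\eps_0|k-T/2|}$.
\item Draw $t\ge-T-k$ with probability proportional to $e^{\eps_0t}V_t$. If all these weights vanish, output $\bot$.
\item If $t\ge-T+k$, output a uniform point of $K_t(Z)$. Otherwise output $\bot$.
\end{enumerate}
\end{algorithm}
\end{mdframed}

\begin{lemma}\label{lem:mech}
Algorithm~\ref{alg:level} is $(3\eps_0,\,6\eps_0e^{-\eps_0T/2})$-DP. For integers $0\le g\le s$ with $V_s>0$, it outputs a point of $K_{s-g}(Z)$ except with probability at most $e^{-\eps_0g}V_{-2T}/V_s$.
\end{lemma}

\begin{proof}
Let $P_k$ be the output law given $k$, and let primes refer to a neighbor $Z'$. For $E\subseteq B$ put $\mu_j(E)=\sum_{t\ge j}e^{\eps_0t}\vol(K_t\cap E)$. Stability gives $\mu_{j+1}(E)\le e^{\eps_0}\mu'_j(E)$ and $\mu'_{j+1}(E)\le e^{\eps_0}\mu_j(E)$. So if $k\ge1$ and $P_k(E)>0$, then
\[
P_k(E)=\frac{\mu_{-T+k}(E)}{\mu_{-T-k}(B)}\le e^{2\eps_0}\frac{\mu'_{-T+k-1}(E)}{\mu'_{-T-k+1}(B)}=e^{2\eps_0}P'_{k-1}(E).
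\]
For $\bot$ we shift $k$ the other way. Let $k<T$. Let $X$ and $Y$ be the total weights of the levels that Step~3 rejects and accepts for $(Z,k)$, and let $X',Y'$ be those for $(Z',k+1)$. Stability gives $X\le e^{\eps_0}X'$ and $Y'\le e^{\eps_0}Y$. If $Y'>0$, then
\[
P_k(\bot)=\frac{X}{X+Y}\le e^{2\eps_0}\frac{X'}{X'+Y'}=e^{2\eps_0}P'_{k+1}(\bot).
\]
If $Y'=0$, the same bound holds because $P'_{k+1}(\bot)=1$. Now average over $k$. Adjacent values of $\pi$ differ by a factor of at most $e^{\eps_0}$, and each of the two excluded values has probability
\[
\pi(0)=\pi(T)\le\frac{e^{\eps_0}-1}{e^{\eps_0T/2}-1}\le3\eps_0e^{-\eps_0T/2}.
\]
This proves privacy.

For the second claim, a level $t\le s-g$ has weight at most $e^{\eps_0t}V_{-2T}$, while level $t+g$ has weight at least $e^{\eps_0(t+g)}V_s$. Summing over $-T-k\le t\le s-g$ gives $\Pr[t\le s-g]\le e^{-\eps_0g}V_{-2T}/V_s$. Any level $t>s-g\ge0$ is accepted and has $K_t\subseteq K_{s-g}$.
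\end{proof}

\subsection{Private Regression}

Set
\[
T=\lfloor c_1n\rfloor,\qquad g=\lfloor c_2\alpha n/\ell\rfloor,\qquad J=\lceil\log_2(4/\alpha)\rceil,\qquad\eps_0=\frac{\eps}{7(J+1)}.
\]
Choose the absolute constant $c_1\le1/48$ so that Lemma~\ref{lem:acc} applies with $\gamma_t\le1/2$ for all $t\le4T$. Then choose the absolute constant $c_2$ so that $120g\le T$ and $\gamma_t\le\alpha/1000$ for all $t\le120g$. The constant $C$ is chosen last. For $n\ge n_0$ we have $g\ge1$ and $\eps_0T\ge2$.

\paragraph{The score function.}
Given a center $\phi\in B$, a radius $\rho\in[\alpha,4]$ and a threshold $u\in[4,5]$, define for $-2T\le t\le T$
\begin{equation}\label{eq:score}
G_t(\theta)=\max\Bigg\{\underbrace{\sup_{S\in\cS_{3T+t}(Z)}f_S(\theta)}_{\text{coarse term}},\quad\underbrace{\frac{t}{20g}+\sup_{S\in\cS_t(Z)}\frac{f_S(\theta)-f_S(\phi)}{\rho^2}}_{\text{fine term}}\Bigg\}
\end{equation}
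and $K_t(Z)=\{\theta\in B:G_t(\theta)\le u\}$. These sets are closed and convex. They form a stable family by Lemma~\ref{lem:stab}.

The fine term makes progress and uses only $O(g)$ levels. The coarse term bounds volumes and stays accurate for $\Omega(n)$ levels. This is why $\log(1/\delta)$ is not divided by $\alpha$ in the sample complexity.

\begin{mdframed}
\begin{algorithm}[Private Regression]\label{alg:main}\mbox{}
\begin{description}
\item[Input:] A dataset $Z$ and parameters $\alpha,\eps$.
\item[Operations:] For $j=0,1,\dots,J$:
\begin{enumerate}
\item Draw $\lambda\in[0,\alpha^4]$ and $u\in[4,5]$ uniformly and independently.
\item If $j=0$, omit the fine term from~\eqref{eq:score}. Otherwise take $\phi=\theta_{j-1}$ and $\rho=2^{3-j}$.
\item Run Algorithm~\ref{alg:level} on the sets $K_t(Z)$ to get $\theta_j$. If $\theta_j=\bot$, stop and output $0$.
\end{enumerate}
\item[Output:] $\theta_J$.
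\end{description}
\end{algorithm}
\end{mdframed}

\subsubsection{Properties of a Round}

\begin{lemma}[Progress]\label{lem:progress}
Let $Z$ be $g$-good, and fix any $\lambda$ and $u$. Round $0$ returns a point of error at most $4$. A later round with $\err(\phi)\le\rho$ returns a point of error at most $\rho/2$. Each statement fails with probability at most $e^{-\eps_0g}(40/\alpha)^d$.
\end{lemma}

\begin{proof}
For $g\le t\le4T$ the dataset is $t$-good, so $\cS_t$ is nonempty and Lemma~\ref{lem:acc} applies. For $\theta\in B$ we have $\|\bar\theta\|_*^2\le f_\Gamma(\theta)+1$. Let $\mathcal E=\{\theta\in B:\err(\theta)\le4\}$.

\emph{The coarse term.} Every $S\in\cS_{3T+t}$ has $|f_S(\theta)-f_\Gamma(\theta)|\le(f_\Gamma(\theta)+1)/2$. If $\err(\theta)\le1$, then $f_\Gamma(\theta)\le2$, so the coarse term is at most $7/2<u$. If the coarse term is at most $u\le5$, then $f_\Gamma(\theta)\le11$. So every $K_t$ lies in $\mathcal E$.

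\emph{The fine term.} Let $\theta\in\mathcal E$, and put $x=\err(\theta)^2/\rho^2$ and $\Delta=\err(\phi)^2/\rho^2\le1$. We have
\[
\|\bar\theta-\bar\phi\|_*\le\err(\theta)+\err(\phi)+2\alpha\le(\sqrt x+3)\rho,\qquad\|\bar\theta+\bar\phi\|_*\le2\sqrt{18}\le9 .
\]
Let $g\le t\le120g$ and $S\in\cS_t$, so that $\gamma_t\le\rho/1000$. Recall that $f_S(\theta)-f_S(\phi)=(\bar\theta-\bar\phi)^\top S(\bar\theta+\bar\phi)$ and $f_\Gamma(\theta)-f_\Gamma(\phi)=(x-\Delta)\rho^2$. Lemma~\ref{lem:acc} gives
\begin{equation}\label{eq:fine}
\left|\frac{f_S(\theta)-f_S(\phi)}{\rho^2}-(x-\Delta)\right|\le\frac{9(\sqrt x+3)}{1000}\le\frac{x+1}{30}.
\end{equation}
Take $s=\lfloor20g(u+\Delta)\rfloor-g$. Then $79g\le s\le119g$, and
\[
u+\Delta-\frac{s}{20g}\ge\frac1{20},\qquad u+\Delta-\frac{s-g}{20g}\le\frac3{20}.
\]
If $x\le1/100$, then $x+(x+1)/30\le1/20$ and $\err(\theta)\le1$. So both terms of $G_s(\theta)$ are at most $u$, and $\theta\in K_s$. Conversely, if $\theta\in K_{s-g}$, then~\eqref{eq:fine} for any $S\in\cS_{s-g}$ gives $x-(x+1)/30\le3/20$. Hence $x\le1/4$, that is, $\err(\theta)\le\rho/2$.

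\emph{Volumes.} In round $0$ take $s=g$. Then in every round, all points of $K_{s-g}$ have the claimed error, and $K_s$ contains all points of $B$ with error at most $\alpha/10$. In particular $K_s\supseteq\theta^*+\frac{\alpha}{40}(\mathcal E-\theta^*)$, by convexity of $B$. Since $K_{-2T}\subseteq\mathcal E$ and $\vol\mathcal E>0$, we get $V_{-2T}/V_s\le(40/\alpha)^d$. Lemma~\ref{lem:mech} finishes the proof.
\end{proof}

We draw $\lambda$ and $u$ at random only so that no convex program is borderline feasible. Appendix~\ref{app:comp} then derives the next lemma from Fact~\ref{fact:convex}.

\begin{lemma}[Efficient Computability]\label{lem:comp}
For any $\zeta\in(0,1)$, a round can be implemented in time $\poly(n,\log M,\log(1/\zeta))$, with output in $B\cup\{\bot\}$, as follows. For every $Z,\phi,\rho$, the implemented output law $\tilde P$ and the exact output law $P$ satisfy
\[
e^{-2\eps_0}P(E)-\zeta\le\tilde P(E)\le e^{2\eps_0}P(E)+\zeta\qquad\text{for all events $E$.}
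\]
\end{lemma}

\subsubsection{Proof of the Main Theorem (Theorem~\ref{thm:main})}

\begin{proof}
\emph{Part (a).} Run Algorithm~\ref{alg:main}, implemented with $\zeta=\eps_0e^{-n}$. Since $\lambda$ and $u$ are independent of the data, Lemmas~\ref{lem:mech} and~\ref{lem:comp} show that each round is $(7\eps_0,O(\eps_0e^{-\eps_0T/2}))$-DP. By basic composition the algorithm is $(\eps,O(\eps e^{-\eps_0T/2}))$-DP. As $\eps_0T=\Omega(\eps n/\ell)$, the assumption on $n$ makes the second parameter at most $\delta$.

The assumption on $\eta$ gives $\eta\le\alpha/e$, and hence $\eta\le\alpha/(C\ell)$. Together with $n\ge n_0$, Lemma~\ref{lem:feas} shows that $Z$ is $g$-good with probability at least $1-\beta/2$. In that case Lemma~\ref{lem:progress} gives $\err(\theta_j)\le2^{2-j}$ for all $j$, by induction, except with probability
\[
(J+1)\big(e^{2\eps_0}e^{-\eps_0g}(40/\alpha)^d+\zeta\big).
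\]
This is at most $\beta/2$, because $\eps_0g=\Omega(\alpha\eps n/\ell^2)$ and $n\ge n_0$. Finally, $2^{2-J}\le\alpha$.

\emph{Part (b).} Let $r=\alpha/\sqrt L$. Run part (a) with $\delta=\eps\beta(1+1/r)^{-d}$ to get $\theta\in B$. With probability $1-\beta$ output a uniform point of $\theta+rB$, and otherwise output a uniform point of $(1+r)B$.\footnote{To use only fair coins, round $\theta$ to the grid $(r/\sqrt d)\mathbb Z^d$ instead. Let $m$ be the least power of two above $1+1/r$. With probability $\beta$, taken to be a power of two, replace each integer coordinate by an independent $\pm(mX+U)$. Here $U$ is uniform on $\{0,\dots,m-1\}$, and $X$ counts the heads before the first tail, capped at $d$. Every possible rounding has integer coordinates of $\ell_1$ norm at most $dm$, so the replacement hits it with probability at least $(8m)^{-d}$. The same argument then applies with $\delta=\eps\beta(8m)^{-d}$.} The output has density
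\[
\frac{(1-\beta)\Pr[\theta\in y+rB]+\delta/\eps}{\vol(rB)}\qquad\text{at }y\in(1+r)B .
\]
Since $\delta+\delta/\eps\le e^{\eps}\delta/\eps$, passing to a neighbor changes the numerator by a factor of at most $e^\eps$. So the algorithm is $\eps$-DP. Its error is at most $\alpha+r\sqrt L=2\alpha$ with probability at least $1-2\beta$. Also,
\[
\log(1+\eps/\delta)\le d\log(1+\sqrt L)+d\ell+\log(2/\beta),
\]
and the last two terms contribute $O(n_0)$ to the sample size. Rescaling $\alpha$ and $\beta$ by constants gives (b).

\emph{Running time.} Lemma~\ref{lem:comp} gives time $\poly(n,\log M)$. When $L$ is known, first replace every sample of norm above $2n(1+\sqrt L)$ by $0$. This bounds $M$ and maps neighbors to neighbors. Since $\|\Gamma\|_{\mathrm{op}}^{1/2}\le2(1+\sqrt L)$, it alters a clean sample with probability at most $ne^{-n^2/8}\le\beta$. Otherwise the input remains an $\eta$-corruption, so rescaling $\beta$ once more completes the proof.
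\end{proof}

\appendix

\section{Feasibility and Concentration Bounds}\label{app:feas}

\begin{proof}[Proof of Lemma~\ref{lem:feas}]
We first show that the clean dataset is $O(d\sqrt n)$-good with probability at least $1/2$.

Write the clean samples as $A\xi_i$, with $\xi_i\sim\cN(0,I_p)$ and $AA^\top=\Gamma$. We take $p=d+O(1)$ large enough that the failure probability in Fact~\ref{fact:alpt} is below $0.1$ for $m\ge p$. For large $C_1$, the hypothesis makes $n/p^2$ exceed any given constant.

Apply Fact~\ref{fact:alpt} to $\xi_i\in\R^p$ and to $\xi_i\xi_i^\top-I\in\R^{p^2}$. Its hypotheses hold for the following reasons. Diagonalizing the symmetric part of a matrix $P$ shows that $\ip{\xi_i\xi_i^\top-I,P}$ is centered, with variance at most $2\|P\|_F^2$ and subexponential norm $O(\|P\|_F)$. The chi-squared bound $\Pr[\|\xi_i\|^2>2p+3x]\le e^{-x}$ gives $\max_i\|\xi_i\|^2\le5p+3\log n=O((p^2n)^{1/4})$ with probability at least $1-e^{-p}$.

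The set $\{z:\ip{z,v}^2>r\}$ is empty or a disjoint union of two open halfspaces, so Fact~\ref{fact:vc} applies to it. Thus, for some $\kappa=O(d/\sqrt n)\le1$, the following hold together with probability at least $1/2$: inequality~\eqref{eq:good} at level $t_0=\lceil\kappa n\rceil$, and
\[
I\preceq(1+\kappa)\,\E_i\xi_i\xi_i^\top,\qquad\E_i\ip{\xi_i\xi_i^\top-I,P}^2\le(2+\kappa)\|P\|_F^2\quad\text{for all }P.
\]

Let $a_i=\ip{A\xi_i,v}^2$, $q=v^\top\Gamma v$ and $\hat q=\E_ia_i$. By the first inequality, $(1+\kappa)^2\hat q^2-q^2$ is a product of two nonnegative quadratic forms, so $q^2\sos(1+\kappa)^2\hat q^2$. The second inequality says that a quadratic form in $P$ is nonnegative, and hence a sum of squares. Substituting $P=A^\top vv^\top A$ gives $\E_i(a_i-q)^2\sos(2+\kappa)q^2$. Therefore
\[
\E_ia_i^2=\hat q^2+\E_i(a_i-q)^2-(\hat q-q)^2\sos(3+10\kappa)\hat q^2\sos\frac{3\hat q^2}{1-6t_0/n}.
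\]
After multiplying by $n$, this is~\eqref{eq:system} at level $t_0$, with $\lambda=0$, all $w_i=1$, and $S$ the empirical second moment matrix. So the clean dataset is $t_0$-good with probability at least $1/2$.

By Fact~\ref{fact:blow}, with probability at least $1-\beta$ the input is within Hamming distance $\eta n+\sqrt{n\log(2/\beta)}\le t-t_0$ of a $t_0$-good dataset. Each step to a neighbor costs one level, so the input is $t$-good.
\end{proof}

\section{Efficient Computability of the Score Function}\label{app:comp}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Note that $d$, $1/\alpha$ and $1/\eps_0$ are at most $n$. We use the following observation twice.

\emph{Sublevel sets.} Let $\mathcal D$ be $\Lambda$-presented, let $F$ be a convex function that is $\Lambda$-Lipschitz near $\mathcal D$ and that we can evaluate to any precision, and suppose $|b-\min_{\mathcal D}F|\ge1/\Lambda$. Then we can decide whether $K=\{X\in\mathcal D:F(X)\le b\}$ is empty and, if it is not, make it $\Lambda^{O(1)}$-presented.

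Indeed, Fact~\ref{fact:convex} decides emptiness, and in the nonempty case it finds $X_0\in\mathcal D$ with $F(X_0)\le b-1/(2\Lambda)$. Shrinking the inner ball of $\mathcal D$ toward $X_0$ by a factor $8\Lambda^3$ gives a ball inside $K$. A point of $\mathcal D$ with $F\le b+\nu$ enters $K$ after moving a fraction $2\Lambda\nu$ of the way to $X_0$. So approximate values of $F$ and the oracle for $\mathcal D$ give a weak membership oracle for $K$.

\emph{Optimizing over $\cS_t$.} Let $W$ range over symmetric $n\times n$ matrices with $W_{ij}^2\le w_iw_j$. For $w\ge0$ this constraint is convex in $(w,W)$. Let $N$ range over the linear space of quadratic forms on symmetric $(d+1)\times(d+1)$ matrices that vanish at every $vv^\top$. For $X=(S,w,W,N)$, define the quadratic form
\[
H_X(P)=\sum_iw_i(z_i^\top Pz_i)^2+\frac{\ip{nS-\sum_iw_iz_iz_i^\top,P}^2}{2t}-\frac{\sum_{i,j}W_{ij}(z_i^\top Pz_i)(z_j^\top Pz_j)}{n/3-2t}+N(P).
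\]
Its top eigenvalue $\Phi(X)=\max_{\|P\|_F=1}H_X(P)$ is convex in $X$.

A quartic form is a sum of squares exactly when it equals $Q(vv^\top)$ for a nonnegative quadratic form $Q$. Each $a_ia_j$ is a square, so raising $W_{ij}$ to $\sqrt{w_iw_j}$ only adds squares to $\sum W_{ij}a_ia_j$. Hence $(S,w)$ satisfies~\eqref{eq:system} if and only if $\Phi(X)\le\lambda$ for some $W$ and $N$.

These solutions are bounded. If $\Phi(X)\le1$, then $Q(P)=\|P\|_F^2-H_X(P)$ is nonnegative, and
\[
Q(vv^\top)+\frac{(n\,v^\top Sv-\sum_iw_ia_i)^2}{2t}\le\poly(n,M)\|v\|^4 .
\]
This bounds $S$. It also bounds $Q$, and hence $N$, because $\E\,Q(vv^\top)\ge2\tr Q$ for a standard Gaussian $v$.

So let $\mathcal D$ be the set of $X$ of norm at most $\poly(n,M)$ with $S\succeq0$, $w\in[0,1]^n$, $\sum w_i\ge n-t$ and $W_{ij}^2\le w_iw_j$. It contains a ball of radius $1/\poly(n)$ around the point $S=I$, $w_i=1-1/(2n)$, $W=0$, $N=0$. The function $\Phi$ is $\poly(n,M)$-Lipschitz near $\mathcal D$.

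Take $\Lambda=(nM/\zeta)^{O(1)}$ large enough. The numbers $\min_{\mathcal D}\Phi$, one for each level, do not depend on $\lambda$. So with probability at least $1-\zeta/5$, none is within $1/\Lambda$ of $\lambda$. By the observation and Fact~\ref{fact:convex}, we can then decide which $\cS_t$ are empty and maximize linear functions over the others to any precision.

\emph{Sampling.} We can now evaluate each $G_t$. Either it is identically $-\infty$, in which case $K_t=B$, or it is convex and $\poly(n,M)$-Lipschitz on $2B$. The numbers $\min_BG_t$ do not depend on $u$. So with probability at least $1-\zeta/5$, none is within $1/\Lambda$ of $u$. The observation then identifies the empty $K_t$ and presents the others.

By Fact~\ref{fact:convex} we can estimate all nonzero $V_t$ within factors $e^{\pm\eps_0}$, except with probability $\zeta/5$. Using these estimates in Algorithm~\ref{alg:level} changes the probability of each pair $(k,t)$ by a factor within $e^{\pm2\eps_0}$. We draw $(k,t)$, and then a point of $K_t$, each within total variation distance $\zeta/5$. If the time bound is exceeded or the point lies outside $B$, we output $\bot$. The five error terms sum to $\zeta$, which gives the claimed inequalities.
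\end{proof}

\end{document}
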